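\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\djn}{\mathrm{dj}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\begin{document}

\title{Contraction of relative entropy jumps\\ and strong data processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Phi$ be a quantum channel between systems with separable Hilbert spaces and
$\sigma$ a fixed faithful input state. We find the best factor by which $\Phi$
contracts the discontinuity jumps of $D(\cdot\|\sigma)$: it is the relative entropy
contraction coefficient of $\Phi$ at $\sigma$ modulo finitely many linear constraints
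on the input. The key step is dimension-free. If
$D(\Phi(\rho)\|\Phi(\sigma))\leq kD(\rho\|\sigma)+C$ for all states $\rho$, then the
right hand side can be replaced by $(k+\eps)D(\rho\|\sigma)+K\|\rho-\sigma\|_1^2$ for
any $\eps>0$, where $K$ depends only on $\eps$ and $C$.

It follows that strong data processing holds at $\sigma$ if and only if the above factor
is less than one and $\Phi$ strictly decreases every finite nonzero value of
$D(\cdot\|\sigma)$. Applications to iterated channels and to Gibbs states are given.
\end{abstract}

\tableofcontents

\section{Introduction}

In an infinite-dimensional quantum system the relative entropy $D(\rho\|\sigma)$ is
discontinuous even if $\sigma$ is kept fixed. Its discontinuity along a sequence
$\rho_n\to\rho_0$ is measured by the jump
$$
\djn(\{D(\rho_n\|\sigma)\})=\limsup_{n\to\infty}D(\rho_n\|\sigma)-D(\rho_0\|\sigma)\geq0 .
$$
Shirokov \cite{Sh} established the lower semicontinuity of the disturbance
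$$
\Delta_\Phi(\rho,\sigma)=D(\rho\|\sigma)-D(\Phi(\rho)\|\Phi(\sigma))
$$
and deduced that every channel $\Phi$ satisfies the inequality
\begin{equation}\label{jump}
\djn(\{D(\Phi(\rho_n)\|\Phi(\sigma))\})\leq k\,\djn(\{D(\rho_n\|\sigma)\})
\end{equation}
with $k=1$. Here we ask \emph{by what factor a given channel contracts the jumps, and
what this factor says about the channel.}

Fix a faithful state $\sigma$. Let $\kappa(\Phi,\sigma)$ be the least $k\geq0$ such that
(\ref{jump}) holds for all convergent sequences of states with
$\sup_nD(\rho_n\|\sigma)<\infty$. We compare it with the usual contraction coefficient
$$
\eta(\Phi,\sigma)=\sup_\rho\frac{D(\Phi(\rho)\|\Phi(\sigma))}{D(\rho\|\sigma)} .
$$
Such suprema are taken over states with $0<D(\rho\|\sigma)<\infty$, and
$\sup\emptyset=0$. One says that \emph{strong data processing} holds if
$\eta(\Phi,\sigma)<1$.

Jumps are produced only by unboundedly large likelihood ratios, whereas $\eta$ also
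involves small perturbations of $\sigma$, for which the relative entropy is quadratic.
Nevertheless, we prove (Theorem \ref{T2}) that
\begin{equation}\label{ess}
\kappa(\Phi,\sigma)=\inf_{F}\;\sup\left\{
\frac{D(\Phi(\rho)\|\Phi(\sigma))}{D(\rho\|\sigma)}\;\middle|\;
\Tr\rho x=\Tr\sigma x\ \ \forall x\in F\right\},
\end{equation}
where $F$ runs over the finite sets of bounded Hermitian operators. So $\kappa$ is
related to $\eta$ as the essential norm of a Hilbert space operator is related to its
norm. We also show (Theorem \ref{T3}) that
\begin{equation}\label{crit}
\eta(\Phi,\sigma)<1\quad\Leftrightarrow\quad
\left\{\begin{array}{l}\kappa(\Phi,\sigma)<1\quad\textrm{and}\\
\Delta_\Phi(\rho,\sigma)>0\ \textrm{ whenever }\ 0<D(\rho\|\sigma)<\infty .
\end{array}\right.
\end{equation}

Both results come from Theorem \ref{T1}. It concerns the \emph{defective contraction
inequality}
\begin{equation}\label{DC}
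\DC(k,C):\qquad D(\Phi(\rho)\|\Phi(\sigma))\leq kD(\rho\|\sigma)+C
\quad\textrm{whenever}\ D(\rho\|\sigma)<\infty,
\end{equation}
and states that the defect $C$ can be replaced by $K\|\rho-\sigma\|_1^2$ with an
arbitrarily small loss in $k$. The constant $K$ does not depend on the dimension, so the
theorem has content for finite-dimensional systems too. The resulting inequality is an
entropic analog of the Doeblin--Fortet inequality \cite{DF}.

Removal of defects is a classical theme for logarithmic Sobolev inequalities. It goes back
to Rothaus \cite{Ro}. For classical Markov semigroups the work of Miclo \cite{Mi} and Wang
\cite{Wa} shows that irreducibility is enough for this purpose, which was the model for
(\ref{crit}). For quantum channels the closest results we know use
\emph{hyperboundedness}, i.e.\ boundedness from $L_2(\sigma)$ to some $L_q(\sigma)$ with
$q>2$. Gao and Wang derive strong data processing in finite dimensions from
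hyperboundedness and a KMS gap \cite{GW1}, or from conditional hyperboundedness and a GNS
gap \cite{GW2}. In \cite{GW2} the defect is removed at the level of entropies. Becker,
Rouz\'e and Salzmann \cite{BRS} obtain entropy decay for primitive hyperbounded
KMS-symmetric semigroups in infinite dimensions. Hyperboundedness implies (\ref{DC}) with
$k<1$ \cite{GW1}, but it is not necessary for strong data processing (Example \ref{ex}).
Our conditions are necessary and sufficient, and the slope $k$ is retained. On the other
hand, we give no explicit constants, and we do not treat nontrivial fixed-point algebras
as \cite{GW2} does.

In Section 4 we find the exact exponential rate of $\eta(\Phi^n,\sigma)$ when
$\Phi(\sigma)=\sigma$. We also express $\kappa$ through the energy amplification factor
when $\sigma$ and $\Phi(\sigma)$ are Gibbs states of Hamiltonians whose partition
functions are finite at all temperatures.

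\section{Preliminaries}

\subsection{Basic notations}

All Hilbert spaces are separable. The operator, trace and Hilbert--Schmidt norms are
$\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. A channel $\Phi:A\to B$ is a completely
positive trace preserving map, and $\Phi^*$ is its dual. Throughout, $\sigma$ is a faithful
state of $A$. Restricting the output space, we assume that $\Phi(\sigma)$ is faithful too.
We write
$$
D(\rho)=D(\rho\|\sigma),\qquad D'(\rho)=D(\Phi(\rho)\|\Phi(\sigma)).
$$
We use the convexity, monotonicity and lower semicontinuity of the relative entropy,
Pinsker's inequality, and the following consequence of Donald's identity \cite{OP}:
\begin{equation}\label{donald}
D'(t\tau+(1-t)\omega)\geq tD'(\tau)-h_2(t)
\end{equation}
for states $\tau,\omega$ and $t\in(0,1)$, where $h_2$ is the binary entropy.

Let $R_n$ be the projector onto the first $n$ eigenvectors of $\sigma$ and
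$\bar R_n=I-R_n$. The channel $\Xi_n(\rho)=R_n\rho R_n\oplus\Tr\bar R_n\rho$ has an
$(n+1)$-dimensional output. Let $\Gamma_n$ be the channel in the opposite direction which
keeps the first diagonal block, discards the off-diagonal blocks and replaces the last
diagonal entry $t$ by $t\bar R_n\sigma/\Tr\bar R_n\sigma$. (If $R_n=I$, both channels are
taken to be the identity.) Then $\Gamma_n\Xi_n(\sigma)=\sigma$ and
$\Gamma_n\Xi_n(\rho)\to\rho$ for all $\rho$. Define $R'_n,\Xi'_n,\Gamma'_n$ in the same way
for $\Phi(\sigma)$, and put
\begin{equation}\label{fd}
\Phi_n=\Xi_n'\Phi\Gamma_n,\qquad\sigma_n=\Xi_n(\sigma).
\end{equation}
By monotonicity, $\DC(k,C)$ for $(\Phi,\sigma)$ implies $\DC(k,C)$ for
$(\Phi_n,\sigma_n)$.

By the universal recovery theorem \cite{JRSWW} and the Fuchs--van de Graaf inequality,
there is a channel $\Upsilon:B\to A$, an average of rotated Petz maps of $(\Phi,\sigma)$,
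such that
\begin{equation}\label{rec}
\Upsilon\Phi(\sigma)=\sigma\quad\textrm{and}\quad
\|\rho-\Upsilon\Phi(\rho)\|_1^2\leq4\Delta_\Phi(\rho,\sigma)\ \textrm{ if }D(\rho)<\infty .
\end{equation}

\subsection{Two integral representations of the relative entropy}

For a positive trace class operator $\tau$ and $\gamma,m>0$ put
$$
E_\gamma(\tau)=\Tr(\tau-\gamma\sigma)_+,\qquad
T_m(\tau)=\int_m^\infty E_\gamma(\tau)\frac{d\gamma}{\gamma}.
$$
Let $E'_\gamma(\tau)$ and $T'_m(\tau)$ be the same quantities for $\Phi(\tau)$ and
$\Phi(\sigma)$. The quantity $E_\gamma(\tau)\leq\Tr\tau$ is nondecreasing in $\tau$ and
nonincreasing in $\gamma$. Frenkel's formula \cite{Fr}, in the form given in \cite{HT},
states that
\begin{equation}\label{frenkel}
D(\rho)=T_1(\rho)+\int_1^\infty\Tr(\sigma-\gamma\rho)_+\frac{d\gamma}{\gamma^2}
\end{equation}
for any state $\rho$. (The infinite-dimensional case follows by applying $\Xi_n$ and using
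monotone convergence.) In particular,
\begin{equation}\label{fr2}
T_1(\rho)\leq D(\rho)\leq T_1(\rho)+1,\qquad
E_\gamma(\rho)\leq D(\rho)/\ln\gamma\quad(\gamma>1).
\end{equation}

\begin{lemma}\label{hom}
Assume $\DC(k,C)$ with $k\in[0,1]$. If $\tau\geq0$, $\Tr\tau\leq m$ and
$T_m(\tau)<\infty$, then
$$
T_m'(\tau)\leq kT_m(\tau)+(h+C+1)\Tr\tau+me^{-h}\qquad\forall h\geq0 .
$$
\end{lemma}

\emph{Proof.} Let $t=\Tr\tau>0$. Since $T_t(\tau)=tT_1(\tau/t)$, and similarly for $T'$,
(\ref{fr2}) gives $T'_m(\tau)\leq T'_t(\tau)\leq kT_t(\tau)+(C+1)t$. It remains to note
that $T_t(\tau)-T_m(\tau)\leq t\ln(m/t)\leq ht+me^{-h}$. $\Box$\medskip

The second representation (cf.\ \cite{LR}) is needed only in finite dimensions. For a
matrix $Y$ and matrices $\omega,\vartheta\geq0$ let
$$
q(Y|\omega,\vartheta)=\sup_z\left\{2\,\mathrm{Re}\Tr z^*Y-\Tr z\omega z^*
-\Tr z^*\vartheta z\right\}.
$$
The following properties are immediate from the definition, except (q3), which also uses
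the Schwarz inequality for $\Phi^*$.
\begin{itemize}
\item[(q1)] $q$ is jointly subadditive in $(Y,\omega,\vartheta)$ and nonincreasing in
$\omega$ and $\vartheta$. Moreover, $q(Y|\omega,\vartheta)=q(Y^*|\vartheta,\omega)$ and
$q(sY|t\omega,t\vartheta)=(s^2/t)\,q(Y|\omega,\vartheta)$ for $s,t>0$.
\item[(q2)] $q(Y+Z|\omega,\vartheta)\leq(1+\theta)q(Y|\omega,\vartheta)
+(1+1/\theta)q(Z|\omega,\vartheta)$ for $\theta>0$.
\item[(q3)] $q(\Phi(Y)|\Phi(\omega),\Phi(\vartheta))\leq q(Y|\omega,\vartheta)$.
\item[(q4)] $q(ab^*|bb^*,0)\leq\|a\|_2^2$ and $q(ba^*|0,bb^*)\leq\|a\|_2^2$ for
rectangular matrices $a,b$.
\end{itemize}

Let $\rho=\sum_ip_i|\psi_i\rangle\langle\psi_i|$ and
$\sigma=\sum_jr_j|\phi_j\rangle\langle\phi_j|$. As in \cite{NS}, for a function $f(p,r)$ we
consider the sum $\langle f\rangle=\sum_{i,j}|\langle\phi_j|\psi_i\rangle|^2f(p_i,r_j)$.
Then $D(\rho)=\langle\varphi\rangle$, where
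\begin{equation}\label{phi}
\varphi(p,r)=p\ln\frac pr-p+r=\int_0^\infty\frac{(p-r)^2}{p+sr}\,d\nu(s),\qquad
d\nu(s)=\frac{s\,ds}{(1+s)^2}.
\end{equation}
Hence
\begin{equation}\label{Qrep}
D(\rho)=\int_0^\infty Q\,d\nu,\qquad
Q(s)=q(\rho-\sigma|\rho,s\sigma)=\left\langle\frac{(p-r)^2}{p+sr}\right\rangle .
\end{equation}
In the same way $D'(\rho)=\int Q'd\nu$, where
$Q'(s)=q(\Phi(\rho-\sigma)|\Phi(\rho),s\Phi(\sigma))\leq Q(s)$. The functions $Q$ and $Q'$
are nonincreasing, while $sQ(s)$ is nondecreasing.

\subsection{The Kubo--Mori variance}

For a bounded Hermitian operator $x$ put
$$
V_\sigma(x)=\int_0^1\Tr\sigma^tx\sigma^{1-t}x\,dt-(\Tr\sigma x)^2\leq\|x\|^2 .
$$
The \emph{local contraction coefficient} $\chi(\Phi,\sigma)$ is the least constant
$\chi\geq0$ such that $V_\sigma(\Phi^*(y))\leq\chi V_{\Phi(\sigma)}(y)$ for all bounded
Hermitian $y$. It is submultiplicative under composition of channels, and
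\begin{equation}\label{chi}
\chi(\Phi,\sigma)\leq\eta(\Phi,\sigma)\leq1 .
\end{equation}
In finite dimensions (\ref{chi}) is standard: one takes Legendre transforms in
$D'\leq\eta D$ and expands to second order. In general, this case applied to the pair
(\ref{fd}) gives $V_\sigma(x_n)\leq\eta V_{\Phi(\sigma)}(R_n'yR_n')$ with
$x_n=\Xi_n^*\Gamma_n^*\Phi^*(R'_nyR'_n)$. Since $x_n\to\Phi^*(y)$ weakly, (\ref{chi})
follows from Fatou's lemma in the eigenbasis of $\sigma$.

\begin{lemma}\label{bern}
{\rm A)} For any state $\rho$, any Hermitian $x$ with $\|x\|\leq1$ and any $t>0$,
$$
|\Tr(\rho-\sigma)x|\leq D(\rho)/t+\tfrac12te^{2t}V_\sigma(x).
$$

{\rm B)} There is a universal nondecreasing function $\psi$, with $\psi(v)\to0$ as
$v\to0$, such that $|\Tr(\rho-\sigma)x|\leq\psi(V_\sigma(x))\sqrt{D(\rho)}$ for all such
$x$ and all $\rho$ with $D(\rho)<\infty$.

{\rm C)} Let $\mathfrak K=\{(\rho-\sigma)/\sqrt{D(\rho)}\,:\,0<D(\rho)<\infty\}$. Then
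$\sup_{Y\in\mathfrak K}\|Y-R_nYR_n\|_1\to0$, and $\mathfrak K$ is relatively compact in the
trace norm.
\end{lemma}

\emph{Proof.} A) Passing to $\Xi_n(\rho)$, $\sigma_n$ and $R_nxR_n\oplus0$, we may assume
that the dimension is finite. Let $y=x-(\Tr\sigma x)I$. By Stahl's theorem \cite{St,Er},
$f(t)=\Tr e^{\ln\sigma+ty}$ equals $\int e^{tu}d\mu(u)$ for a positive measure $\mu$ on the
convex hull of the spectrum of $y$. So $f''(t)\leq e^{2t}f''(0)$ for $t\geq0$. Since
$f(0)=1$, $f'(0)=0$ and $f''(0)=V_\sigma(x)$, we get
$\ln f(t)\leq\frac12t^2e^{2t}V_\sigma(x)$. Now use the variational inequality
$t\Tr\rho y\leq D(\rho)+\ln f(t)$, and repeat the argument for $-x$.

B) Let $\eps>0$. If $\sqrt{D(\rho)}\geq2/\eps$, the left hand side is at most
$\eps\sqrt{D(\rho)}$. Otherwise apply A with $t=\sqrt{D(\rho)}/\eps$. Thus
$\psi(v)=\inf_{\eps>0}\{\eps+ve^{4/\eps^2}/(2\eps)\}$ is suitable.

C) For Hermitian $x$ with $\|x\|\leq1$ put $x_n=(x-R_nxR_n)/2$. Then $\|x_n\|\leq1$, and
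H\"older's inequality gives
$$
V_\sigma(x_n)\leq\int_0^1\Tr(\bar R_n\sigma)^tx\sigma^{1-t}x\,dt
\leq\int_0^1(\Tr\bar R_n\sigma)^tdt\to0 .
$$
So the first claim follows from B by duality. It implies the second one, since
$\mathfrak K$ is bounded by Pinsker's inequality. $\Box$

\section{The main results}

\subsection{From a constant defect to a quadratic one}

\begin{theorem}\label{T1}
For any $\eps>0$ and $C\geq0$ there is $K=K(\eps,C)<\infty$ with the following property.
If a channel $\Phi$ and a faithful state $\sigma$ satisfy $\DC(k,C)$ with $k\in[0,1]$, then
\begin{equation}\label{main}
D(\Phi(\rho)\|\Phi(\sigma))\leq(k+\eps)D(\rho\|\sigma)+K\|\rho-\sigma\|_1^2
\end{equation}
for all states $\rho$.
\end{theorem}

\emph{Proof.} Assume first that the dimensions are finite and that $\rho\geq\delta\sigma$,
where $\delta\in(0,1)$ is fixed so that $\delta-\delta\ln\delta\leq\eps$. We split the
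integral $D'(\rho)-kD(\rho)=\int(Q'-kQ)d\nu$ at the points $e^{-U}$ and $e^U$, where $U$ is
a large integer depending only on $\eps$ and $C$.
\begin{itemize}
\item The integral over $(e^U,\infty)$ is at most $\eps D(\rho)$ by Lemma \ref{high} below.
\item The integral over $(0,e^{-U})$ is at most $e^{-U}D(\rho)\leq\eps D(\rho)$. Indeed,
$Q'\leq Q$, the function $sQ(s)$ is nondecreasing, and the probability measure
$ds/(1+s)^2$ gives this interval a mass less than $e^{-U}$.
\item We have $\nu([e^{-U},e^U])\leq2U$. So Lemma \ref{low} below, applied with
$\eps/(2U)$, bounds the remaining integral by $\eps D(\rho)+K\|\rho-\sigma\|_1^2$.
\end{itemize}
Thus (\ref{main}) holds in this case with $3\eps$ in place of $\eps$.

Now let $\rho$ be arbitrary. Put $\rho_t=t\rho+(1-t)\sigma$ and $f(t)=D'(\rho_t)$. Then
$f(0)=f'(0)=0$, and for $t<1$ the second derivative is the Kubo--Mori form
(cf.\ \cite{LR,GR})
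$$
f''(t)=\int_0^\infty q(\Phi(\rho-\sigma)|\Phi(\rho_t),s\Phi(\rho_t))\frac{ds}{1+s}.
$$
Since $\rho_t/(1-t)$ increases with $t$, (q1) shows that $(1-t)f''(t)$ is nonincreasing.
Its integral over $(0,1)$ is $f(1)$. By Chebyshev's integral inequality,
$$
f(1-\delta)=\int_0^1\frac{(1-\delta-t)_+}{1-t}\,(1-t)f''(t)\,dt
\geq(1-\delta+\delta\ln\delta)f(1).
$$
Hence $D'(\rho)\leq D'(\rho_{1-\delta})+\eps D(\rho)$. We have
$\rho_{1-\delta}\geq\delta\sigma$, and replacing $\rho$ by $\rho_{1-\delta}$ increases
neither $D(\rho)$ nor $\|\rho-\sigma\|_1$. So (\ref{main}) holds with $4\eps$.

In infinite dimensions we apply this result to the pair (\ref{fd}) and the state
$\Xi_n(\rho)$. By monotonicity we obtain
$$
D(\Gamma_n'\Xi_n'\Phi\Gamma_n\Xi_n(\rho)\|\Phi(\sigma))
\leq(k+4\eps)D(\rho)+K\|\rho-\sigma\|_1^2
$$
with $K$ independent of $n$. It remains to let $n\to\infty$, use lower semicontinuity and
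rename $\eps$. $\Box$

\begin{remark}\rm
One cannot take $\eps=0$. Let $\sigma=\sum_{n\geq1}2^{-n}|n\rangle\langle n|$. Let $\Phi$
measure $n$ and then prepare $|n\rangle$ with probability $1/n$ and an additional vector
$|0\rangle$ otherwise. The values $D'(|n\rangle\langle n|)$ are bounded, so $\DC(0,C)$ holds
by convexity. For $\rho_n=(1-t)\sigma+t|n\rangle\langle n|$ we have
$\liminf_nD'(\rho_n)\geq t\ln2$, while $\|\rho_n-\sigma\|_1^2\leq4t^2$.
\end{remark}

In the rest of Section 3.1 the dimensions are finite, $\DC(k,C)$ holds, and $\rho\neq\sigma$
is a faithful state. We write $X=\rho-\sigma$ and $d=D(\rho)$. Constants denoted by $c$ may
change from line to line. Subscripts indicate parameters on which they depend. They never
depend on $\Phi$, $\rho$, $\sigma$, $k$ or the dimensions.

\subsubsection{Decomposition of a matrix into levels}

Inequality (\ref{DC}) is informative only for states far from $\sigma$. Lemma \ref{lev}
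cuts a small perturbation into pieces from which such states are obtained by rescaling. We
first need a variant of the smoothing lemma of \cite{DR}.

\begin{lemma}\label{doug}
Let $a$ be a rectangular matrix with $aa^*\leq\vartheta+\Theta$, where
$\vartheta,\Theta\geq0$. Then there is $x=\vartheta^{1/2}v$ with $\|v\|\leq1$ such that
$\|a-x\|_2^2\leq\Tr\Theta$ and $\|x\|_2\leq\|a\|_2$.
\end{lemma}

\emph{Proof.} By Douglas' factorization lemma \cite{Do},
$a=\vartheta^{1/2}v_1+\Theta^{1/2}v_2$ with contractions $v_1,v_2$. Let $x$ be the point of
the closed convex set $\{\vartheta^{1/2}v:\|v\|\leq1\}$ nearest to $a$ in the norm
$\|\cdot\|_2$. Since this set contains $0$, we have $\|x\|_2\leq\|a\|_2$. $\Box$\medskip

The \emph{blocks} of a faithful state are its spectral projectors corresponding to the
intervals $(e^{-n-1},e^{-n}]$, $n\in\mathbb Z$. (Such rounding of the spectrum is used, for
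example, in \cite{TH}.)

\begin{lemma}\label{lev}
Let $\omega$ be a faithful state of $A$ with blocks $\Omega_n$. Let $a$ be a matrix and
$m>0$, with $\|a\|_2^2\leq m$. There are projectors $P_0,P_1,\dots$ with sum $I$, commuting
with all $\Omega_n$, with the following properties.

{\rm A)} $\|aP_j\Omega_n\|^2\leq me^{j-n}$. If $j\geq1$ and $P_j\neq0$, then
$me^{j-1}\leq\max_ne^n\|a\Omega_n\|^2$.

{\rm B)} $\sum_{j\leq J}\|aP_j\|_2^2\leq\sqrt{me^J}\sum_ne^{-n/2}\|a\Omega_n\|_1$ for every
integer $J\geq0$.

{\rm C)} Let $g,\lambda>0$, $\theta\in(0,1)$ and $\gamma_j=ge^{(1-\theta)j}$. For any
matrices $x_j=x_jP_j$,
$$
q\Bigl(\Phi\Bigl(\sum_jx_j\omega^{1/2}\Bigr)\Big|\,\Phi(\omega),\lambda\Phi(\sigma)\Bigr)
\leq\sum_jE'_{\gamma_j}(x_jx_j^*)+c_\theta\,g/\lambda .
$$
\end{lemma}

\emph{Proof.} Put $N=\sum_ne^n\Omega_na^*a\Omega_n$. Let $P_0$ and $P_j$, $j\geq1$, be the
spectral projectors of $N$ for $[0,m]$ and $(me^{j-1},me^j]$. Then
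$|aP_j\Omega_n|^2=e^{-n}NP_j\Omega_n$ and $\|N\|=\max_ne^n\|a\Omega_n\|^2$, which gives A.
Moreover,
\begin{equation}\label{aP}
\|aP_j\|_2^2=\sum_ne^{-n}\Tr NP_j\Omega_n .
\end{equation}
This implies B, because $\sum_{j\leq J}NP_j\leq\sqrt{me^J}N^{1/2}$ and
$\Tr N^{1/2}\Omega_n=e^{n/2}\|a\Omega_n\|_1$. Since $\omega\leq\sum_ne^{-n}\Omega_n$,
(\ref{aP}) also gives $\Tr\omega P_j\leq e^{1-j}$ for $j\geq1$. For $j=0$ this bound is
trivial.

To prove C, let $W_1,W_2,\dots$ be Kraus operators of $\Phi$. For a matrix $x$ denote by
$\hat x$ the block row $[W_1x,W_2x,\dots]$, so that $\Phi(xy^*)=\hat x\hat y^*$. Put
$y_j=\omega^{1/2}P_j$. Then $x_j\omega^{1/2}=x_jy_j^*$,
$\sum_j\hat y_j\hat y_j^*=\Phi(\omega)$ and $\|\hat y_j\|_2^2\leq e^{1-j}$. Lemma
\ref{doug} with $\vartheta=\gamma_j\Phi(\sigma)$ and
$\Theta=(\Phi(x_jx_j^*)-\vartheta)_+$ gives
$$
\hat x_j=u_j+\Phi(\sigma)^{1/2}v_j,\qquad\|u_j\|_2^2\leq E'_{\gamma_j}(x_jx_j^*),\qquad
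\|v_j\|^2\leq\gamma_j .
$$
By (q1) and (q4), the left hand side in C is at most
$$
\sum_j\|u_j\|_2^2+\frac1\lambda\Bigl\|\sum_jv_j\hat y_j^*\Bigr\|_2^2
\leq\sum_jE'_{\gamma_j}(x_jx_j^*)
+\frac{eg}{\lambda}\Bigl(\sum_{j\geq0}e^{-\theta j/2}\Bigr)^2.\quad\Box
$$

Let $\Pi_n$ and $\Sigma_n$ be the blocks of $\rho$ and $\sigma$. We call
$x^{[l]}=\sum_n\Sigma_{n+l}\,x\,\Pi_n$ the $l$-th \emph{diagonal} of a matrix $x$. Different
diagonals are orthogonal in the Hilbert--Schmidt inner product. The pairs of eigenvalues
belonging to the $l$-th diagonal satisfy $e^{l-1}<p/r<e^{l+1}$. A subscript of
$\langle f\rangle$ restricts the sum to the indicated diagonals. Since
$\varphi\geq(l-2)p$ on the $l$-th diagonal and $\varphi\geq0$ everywhere,
\begin{equation}\label{tail+}
\langle p\rangle_{l>L}\leq2d/L\qquad\textrm{for integers }L\geq2 .
\end{equation}

\subsubsection{Large values of $s$}

\begin{lemma}\label{high}
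Let $\eps>0$. For all integers $U\geq U_0(\eps,C)$ we have
$\int_{e^U}^\infty(Q'-kQ)\,d\nu\leq\eps d$.
\end{lemma}

\emph{Proof.} Let $\theta\in(0,1/4)$ and $b=\ln(36/\theta)$. Take an integer $U\geq3$ with
$\theta U\geq2b+C+1$. Put
$$
a=\sum_{l>U}(\rho^{1/2})^{[l]},\qquad m=2d/U,\qquad\mu_l=\|a^{[l]}\|_2^2,\qquad
G=\sum_{l>U}(l-U+1)\mu_l .
$$
For $l>U$ the number $\mu_l$ is the part of $\langle p\rangle$ coming from the $l$-th
diagonal. Hence $G\leq d$, and $\|a\|_2^2\leq m$ by (\ref{tail+}). Let $P_j$ be given by
Lemma \ref{lev} with $\omega=\rho$. The matrices $a_{jl}=a^{[l]}P_j$ are mutually
orthogonal, and $a_{jl}$ lies on the $l$-th diagonal. For integers $u\geq U$ put
$$
x_{ju}=\sum_{l>u}a_{jl},\qquad\tau_{ju}=x_{ju}x_{ju}^*,\qquad\mu_{jl}=\|a_{jl}\|_2^2 .
$$

\emph{Step 1: the defective inequality for $\tau_{ju}$.} The matrix $\sigma^{-1/2}a_{jl}$
is the direct sum over $n$ of the matrices $\sigma^{-1/2}\Sigma_{n+l}aP_j\Pi_n$. So Lemma
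\ref{lev}A gives
\begin{equation}\label{dom}
\|\sigma^{-1/2}a_{jl}\|^2\leq me^{j+l+1}.
\end{equation}
Summing a geometric series, we get
$\|\sigma^{-1/2}(x_{ju}-x_{jv})\|^2\leq18me^{j+v}$ for integers $v\geq u$. Therefore
$\tau_{ju}\leq(1+\theta)\tau_{jv}+me^{j+v+b}\sigma$, and
$E_\gamma(\tau_{ju})\leq(1+\theta)\Tr\tau_{jv}$ for $\gamma\geq me^{j+v+b}$. It follows that
$$
T_m(\tau_{ju})\leq(1+\theta)\Bigl[(j+u+b)\Tr\tau_{ju}+\sum_{v\geq u}\Tr\tau_{jv}\Bigr]
=(1+\theta)\sum_{l>u}(j+l+b)\mu_{jl}.
$$
By Lemma \ref{hom} with $h=\theta(j+u)$ and the choice of $U$,
\begin{equation}\label{step1}
T'_m(\tau_{ju})\leq(k+3\theta)\sum_{l>u}(j+l)\mu_{jl}+me^{-\theta(j+u)}.
\end{equation}

\emph{Step 2: averaging over $u$.} This step replaces the weight $j+l$ in (\ref{step1}) by
the weight $l-U+1$ appearing in $G$. For integers $v,u\geq U$ put
$$
\gamma_{jv}=me^{(1-\theta)(j+v)},\qquad
f_j(v)=\min_{U\leq u'\leq v}E'_{\gamma_{jv}}(\tau_{ju'}),\qquad
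F_j(u)=\sum_{v\geq u}f_j(v).
$$
Split the integral defining $T'_m(\tau_{ju})$ at the points $\gamma_{jv}$, $v\geq u$. Since
$E'_\gamma$ is nonincreasing in $\gamma$, we see that $F_j(u)$ is finite and
$$
\frac{T'_m(\tau_{ju})}{1-\theta}\geq(j+u)f_j(u)+F_j(u+1)
=(j+u)F_j(u)-(j+u-1)F_j(u+1).
$$
Multiply this inequality by
$$
w_{ju}=\frac{j+U-1}{(j+u)(j+u-1)}\leq1
$$
and sum over $u\geq U$. The right hand side telescopes to $F_j(U)$. On the left we use
(\ref{step1}) and the identity $(j+l)\sum_{u=U}^lw_{ju}=l-U+1$. Summing also over $j$, we
obtain
\begin{equation}\label{step2}
\sum_j\sum_{v\geq U}f_j(v)\leq\frac{k+3\theta}{1-\theta}\,G+c_\theta m .
\end{equation}

\emph{Step 3: the output integral.} Let $u(j,v)$ attain the minimum defining $f_j(v)$, and
put $Y_v=\sum_jx_{j,u(j,v)}\rho^{1/2}$. Lemma \ref{lev}C with $g=me^{(1-\theta)v}$ and
$\lambda=e^v$ gives
\begin{equation}\label{Yv}
q(\Phi(Y_v)|\Phi(\rho),e^v\Phi(\sigma))\leq\sum_jf_j(v)+c_\theta me^{-\theta v}.
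\end{equation}
We have $X-Y_v=Z+Z_v$, where
$$
Z=X-a\rho^{1/2},\qquad Z_v=\sum_j\sum_{U<l\leq u(j,v)}a_{jl}\rho^{1/2}.
$$
By (\ref{phi}), the ratio $(p-r)^2/(r\varphi)$ is an increasing function of $p/r$. So it is
at most $e^{U+1}/U$ when $p/r\leq e^{U+1}$. Hence
$$
\|\sigma^{-1/2}Z\|_2^2=\langle(p-r)^2/r\rangle_{l\leq U}+\langle r\rangle_{l>U}\leq3e^Um,
\qquad\|\sigma^{-1/2}Z_v\|_2^2\leq\sum_{U<l\leq v}e^{l+1}\mu_l .
$$
By (q3), (q1) and (q4), these bounds imply
\begin{equation}\label{Zv}
\sum_{v\geq U}q(\Phi(X-Y_v)|\Phi(\rho),e^v\Phi(\sigma))
\leq\sum_{v\geq U}e^{-v}\|\sigma^{-1/2}(Z+Z_v)\|_2^2\leq cm .
\end{equation}
The function $Q'$ is nonincreasing and $d\nu\leq ds/s$. So (q2) and
(\ref{step2})--(\ref{Zv}) give
$$
\int_{e^U}^\infty Q'd\nu\leq\sum_{v\geq U}Q'(e^v)
\leq\frac{(1+\theta)(k+3\theta)}{1-\theta}\,G+c_\theta m .
$$

\emph{Step 4: the input integral.} For $l>U$ we have $p-r\geq(1-e^{-U})p$. For $s\geq e^U$
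we have $d\nu\geq(1-e^{-U})^2ds/s$. Therefore
$$
\int_{e^U}^\infty Q\,d\nu\geq(1-e^{-U})^4
\left\langle p\ln\left(1+\frac{p}{e^Ur}\right)\right\rangle_{l>U}
\geq(1-e^{-U})^4(G-2m).
$$
Since $G\leq d$ and $m=2d/U$, the integral in the lemma is at most
$(c\theta+4e^{-U}+c_\theta/U)d$. It remains to choose first $\theta$ and then $U_0$. $\Box$

\subsubsection{Bounded values of $s$}

\begin{lemma}\label{low}
Let $\eps>0$, $\delta\in(0,1)$ and $S>1$. There is $K=K(\eps,\delta,S,C)$ such that, if
$\rho\geq\delta\sigma$, then
$$
Q'(s)\leq kQ(s)+\eps d+K\|X\|_1^2\qquad\forall s\in[1/S,S].
$$
\end{lemma}

\emph{Proof.} In this proof all constants may depend on $\delta$ and $S$. Since $Q$ is
nonincreasing, $Q(s)\leq d/\nu([0,1/S])=cd$.

\emph{Step 1: removal of distant diagonals.} Write $\Pi_{\leq n}$, $\Pi_{>n}$, etc.\ for the
corresponding sums of blocks. For integers $i\geq1$ put
$$
\alpha_i=\sum_ne^{-n}\|\Pi_{>n+i}\Sigma_{\leq n}\|_2^2,\qquad
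\beta_i=\sum_ne^{-n}\|\Sigma_{>n+i}\Pi_{\leq n}\|_2^2 .
$$
Summing over $n$ for each pair of eigenvectors, we get
$$
\langle r\rangle_{l<-i}\leq\alpha_i\leq5\langle r\rangle_{l<-i},\qquad
\beta_i\leq5\langle p\rangle_{l>i}.
$$
For $l<-1$ we have $p/r<1/e$, and so $\varphi\geq r/4$. Thus $\alpha_1\leq20d$. By
(\ref{tail+}), $\beta_i\leq10d/i$ for $i\geq2$. Next,
$\Sigma_{\leq n}\leq e^{n+1}\sigma\leq e^{n+1}\rho/\delta$ implies that
$\|\Pi_{>n+i}\Sigma_{\leq n}\|^2\leq e^{-i}/\delta$ for all $n$. Therefore the identity
$$
\Pi_{>n+2i+1}\Sigma_{\leq n}=\Pi_{>n+2i+1}
\left(\Sigma_{\leq n+i+1}\Pi_{>n+1}-\Sigma_{>n+i+1}\Pi_{\leq n+1}\right)\Sigma_{\leq n}
$$
gives $\alpha_{2i+1}\leq2e^{-i}\alpha_1/\delta+2e\beta_i\leq cd/i$ for $i\geq2$. Let
$L\geq5$ be odd and $X_L=\sum_{|l|\leq L}X^{[l]}$. Then
\begin{equation}\label{band}
q(X-X_L|\rho,s\sigma)\leq\langle p\rangle_{l>L}+S\langle r\rangle_{l<-L}\leq cd/L .
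\end{equation}

\emph{Step 2: splitting of $X_L$.} Put $z=\int_0^\infty e^{-ts\sigma}X_Le^{-t\rho}dt$. Then
\begin{equation}\label{zz}
X_L=z\rho+s\sigma z,\qquad
\|z\rho^{1/2}\|_2^2+s\|z^*\sigma^{1/2}\|_2^2=q(X_L|\rho,s\sigma)\leq Q(s).
\end{equation}
We have $z^{[l]}=0$ for $|l|>L$. In both the operator norm and the trace norm, the norm of
$\Sigma_{n+l}z\Pi_n$ is at most $e^{n+1}$ times that of $\Sigma_{n+l}X\Pi_n$. Also,
$$
\|\Sigma_{n+l}X\Pi_n\|\leq e^{-n}+e^{-n-l},\qquad
\sum_n\|\Sigma_{n+l}X\Pi_n\|_1\leq\|X\|_1 .
$$
Let $(a,\omega,\bar\omega)$ be either of the triples $(z\rho^{1/2},\rho,\sigma)$ and
$(z^*\sigma^{1/2},\sigma,\rho)$. Denote the blocks of $\omega$ and $\bar\omega$ by
$\Omega_n$ and $\bar\Omega_n$. Then $\bar\Omega_{n+l}a\Omega_n=0$ for $|l|>L$, and the above
bounds show that
\begin{equation}\label{abound}
\|a\|_2^2\leq m:=cd,\qquad\max_ne^n\|a\Omega_n\|^2\leq c_L,\qquad
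\sum_ne^{-n/2}\|a\Omega_n\|_1\leq c_L\|X\|_1 .
\end{equation}

\emph{Step 3: contraction of each part.} We claim that for any $\lambda,\zeta>0$
\begin{equation}\label{claim}
q(\Phi(a\omega^{1/2})|\Phi(\omega),\lambda\Phi(\sigma))
\leq k\|a\|_2^2+\zeta d+K_1\|X\|_1^2,
\end{equation}
where $K_1$ depends only on $\lambda,\zeta,L,\delta,S$ and $C$.

Let $P_j$ be given by Lemma \ref{lev}. Arguing as for (\ref{dom}) and summing over
$|l|\leq L$, we obtain $aP_ja^*\leq M_Lme^j\bar\omega$, where $M_L\geq1$ depends only on
$L$. Take $\theta\in(0,1/4)$ and an integer $J$ with $\theta J\geq\ln M_L+C+1$. By
(\ref{fr2}),
$$
\bar\omega\leq e^{\theta J}\sigma+\Theta,\qquad\Theta\geq0,\qquad
\Tr\Theta\leq d/(\theta J).
$$
For $j>J$ apply Lemma \ref{doug} to the restriction of $a$ to the range of $P_j$. We get
matrices $x_j=x_jP_j$ such that
$$
x_jx_j^*\leq M_Lme^{j+\theta J}\sigma,\qquad\|x_j\|_2\leq\|aP_j\|_2,\qquad
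\|aP_j-x_j\|_2^2\leq M_Lme^jd/(\theta J).
$$
Put $x_j=0$ for $j\leq J$ and $a_0=a-\sum_jx_j$. By Lemma \ref{lev}A and (\ref{abound}), the
sum of the numbers $me^j$ over all $j\geq1$ with $P_j\neq0$ is at most $c_L$. Using also
Lemma \ref{lev}B, we obtain
\begin{equation}\label{a0}
\|a_0\|_2^2\leq\frac{c_Ld}{\theta J}+c_L\sqrt{me^J}\,\|X\|_1
\leq\frac{c_Ld}{\theta J}+\frac mJ+c_LJe^J\|X\|_1^2 .
\end{equation}

Let $j>J$ and $t_j=\|x_j\|_2^2\leq m$. We have
$T_m(x_jx_j^*)\leq(j+\theta J+\ln M_L)t_j$. Put $g=me^{-\theta J}$, so that
$\gamma_j=ge^{(1-\theta)j}\geq me^{(1-2\theta)j}$. Lemma \ref{hom} with $h=\theta j$ gives
$$
(1-2\theta)\,j\,E'_{\gamma_j}(x_jx_j^*)\leq T_m'(x_jx_j^*)
\leq(k+3\theta)jt_j+me^{-\theta j}.
$$
Since $\sum_jt_j\leq\|a\|_2^2$, Lemma \ref{lev}C and (q1)--(q4) bound the left hand side of
(\ref{claim}) by
$$
\frac{(1+\theta)(k+3\theta)}{1-2\theta}\|a\|_2^2+c_\theta(1+1/\lambda)me^{-\theta J}
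+(1+1/\theta)\|a_0\|_2^2 .
$$
In view of (\ref{abound}) and (\ref{a0}), we get (\ref{claim}) by choosing first $\theta$
and then $J$.

\emph{Step 4: combining the parts.} Let $\xi\in(0,1/2)$ and $\lambda=\xi\delta/S$. We have
$\rho\geq(1-\xi)\rho+\xi\delta\sigma$ and $s\sigma=\xi s\sigma+(1-\xi)s\sigma$. So (q1) and
(\ref{zz}) give
\begin{align*}
(1-\xi)\,q(\Phi(X_L)|\Phi(\rho),s\Phi(\sigma))
&\leq q(\Phi(z\rho)|\Phi(\rho),\lambda\Phi(\sigma))
+s\,q(\Phi(z^*\sigma)|\Phi(\sigma),\lambda\Phi(\sigma))\\
&\leq kQ(s)+(1+S)(\zeta d+K_1\|X\|_1^2),
\end{align*}
where (\ref{claim}) was used for both triples. By (q2), (q3) and (\ref{band}),
$$
Q'(s)\leq\frac{1+\xi}{1-\xi}\left[kQ(s)+(1+S)(\zeta d+K_1\|X\|_1^2)\right]
+\frac{cd}{\xi L}.
$$
Since $Q(s)\leq cd$, it remains to choose first $\xi$ and then $L$ and $\zeta$. $\Box$

\subsection{The contraction coefficient of jumps}

\begin{theorem}\label{T2}
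For any channel $\Phi$ and any faithful state $\sigma$, the coefficient
$\kappa(\Phi,\sigma)$ is equal to each of the following numbers:
\begin{itemize}
\item $\kappa_1$, the infimum of all $k\geq0$ such that $\DC(k,C)$ holds for some $C$;
\item $\kappa_2$, the infimum of all $k>0$ such that, for some $K$ and all states $\rho$,
$$
D(\Phi(\rho)\|\Phi(\sigma))\leq kD(\rho\|\sigma)+K\|\rho-\sigma\|_1^2;
$$
\item $\kappa_3$, the right hand side of {\rm(\ref{ess})}.
\end{itemize}
In particular, $\kappa\leq\eta$, and $\kappa$ is submultiplicative under composition of
channels.
\end{theorem}

\emph{Proof.} \emph{$\kappa_1\leq\kappa$.} Let $0\leq k<\kappa_1$. Choose states $\tau_n$
with $kD(\tau_n)+n<D'(\tau_n)\leq D(\tau_n)<\infty$. Put $t_n=1/D(\tau_n)$ and
$\rho_n=t_n\tau_n+(1-t_n)\sigma$. Then $\rho_n\to\sigma$ and $D(\rho_n)\leq1$, while
$\liminf_nD'(\rho_n)\geq k$ by (\ref{donald}). Hence $\kappa\geq k$.

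\emph{$\kappa\leq\kappa_1$.} Assume $\DC(k,C)$ with $k\leq1$. Let $\rho_n\to\rho_0$ and
$\sup_nD(\rho_n)<\infty$. By (\ref{frenkel}), the function $D-T_m$ extends to a continuous
function on the set of states for each $m\geq1$. Also $T_m(\rho_0)\to0$ as $m\to\infty$.
Thus
\begin{equation}\label{djT}
\djn(\{D(\rho_n)\})=\lim_{m\to\infty}\limsup_{n\to\infty}T_m(\rho_n).
\end{equation}
We pass to the square-root remainders $\tau_n=(\sqrt{\rho_n}-\sqrt{\rho_0})^2$, which are
used in a similar way in \cite{GW2}. We have $\Tr\tau_n\leq\|\rho_n-\rho_0\|_1\to0$ and,
for any $\theta>0$,
$$
\rho_n\leq(1+\theta)\tau_n+(1+1/\theta)\rho_0,\qquad
\tau_n\leq(1+\theta)\rho_n+(1+1/\theta)\rho_0 .
$$
Since $T_{2m}(\tau+\omega)\leq T_m(\tau)+T_m(\omega)$ and $T_m(t\tau)=tT_{m/t}(\tau)$, we
may replace $\rho_n$ by $\tau_n$ on the right of (\ref{djT}). Moreover,
$0\leq T_1(\tau_n)-T_m(\tau_n)\leq\Tr\tau_n\ln m$, which tends to $0$ as $n\to\infty$. The
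same arguments apply at the output. Therefore
$$
\djn(\{D(\rho_n)\})=\limsup_{n\to\infty}T_1(\tau_n),\qquad
\djn(\{D'(\rho_n)\})=\limsup_{n\to\infty}T'_1(\tau_n).
$$
Now (\ref{jump}) follows from Lemma \ref{hom} with $m=1$, by letting first $n$ and then $h$
tend to infinity.

\emph{$\kappa_2\leq\kappa_1$.} This is Theorem \ref{T1}. (Note that $\DC(1,0)$ always
holds.)

\emph{$\kappa_3\leq\kappa_2$.} The condition $R_n(\rho-\sigma)R_n=0$ consists of finitely
many linear constraints. By Lemma \ref{bern}C it implies
$\|\rho-\sigma\|_1^2\leq\eps_nD(\rho)$, where $\eps_n\to0$ does not depend on $\rho$.

\emph{$\kappa_1\leq\kappa_3$.} Suppose that the supremum in (\ref{ess}) equals $k$ for a
finite set $F$. Consider the map $Y\mapsto(\Tr Yx)_{x\in F}$ on traceless Hermitian trace
class operators. Its range is finite-dimensional. So, by density, for some $n$ the whole
range is attained on operators with $Y=R_nYR_n$. Hence for every state $\tau$ there is such
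an operator $Y$ with the same image as $\tau-\sigma$ and with
$-M\sigma\leq Y\leq M\sigma$, where $M>0$ does not depend on $\tau$. Put
$$
t=1/(1+M),\qquad\omega=\sigma-Y/M,\qquad
\rho=t\tau+(1-t)\omega=\sigma+t(\tau-\sigma-Y).
$$
Then $\omega\leq2\sigma$ is a state, and $\rho$ satisfies the constraints. If
$D(\tau)<\infty$, then (\ref{donald}) and convexity give
$$
tD'(\tau)-\ln2\leq D'(\rho)\leq kD(\rho)\leq ktD(\tau)+\ln2 .
$$
This is $\DC(k,(2\ln2)/t)$. $\Box$

\subsection{A criterion for strong data processing}

\begin{theorem}\label{T3}
Let $\Phi$ be a channel and $\sigma$ a faithful state.

{\rm A)} The following properties are equivalent:
\begin{itemize}
\item[\rm(i)] $\eta(\Phi,\sigma)<1$;
\item[\rm(ii)] $\kappa(\Phi,\sigma)<1$, and $\Delta_\Phi(\rho,\sigma)>0$ for all states
$\rho$ with $0<D(\rho\|\sigma)<\infty$;
\item[\rm(iii)] $\kappa(\Phi,\sigma)<1$ and $\chi(\Phi,\sigma)<1$.
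\end{itemize}

{\rm B)} If $\DC(k,C)$ holds with $0\leq k<1$ and $\chi(\Phi,\sigma)\leq\chi_0<1$, then
$\eta(\Phi,\sigma)\leq\eta_0$, where $\eta_0<1$ depends only on $k$, $C$ and $\chi_0$.
\end{theorem}

In finite dimensions $\kappa=0$, and $\eta$ was bounded in terms of $\chi$ in \cite{GR} with
constants involving the least eigenvalue of the reference state. In claim B this dependence
is replaced by dependence on $k$ and $C$.\medskip

\emph{Proof.} Let $\Psi=\Upsilon\Phi$, where $\Upsilon$ is the channel from (\ref{rec}).

B) Let $D(\rho)<\infty$, $X=\rho-\sigma$, $\Delta=\Delta_\Phi(\rho,\sigma)$ and
$\eps=(1-k)/2$. Theorem \ref{T1} gives
\begin{equation}\label{coerc}
\eps D(\rho)\leq\Delta+K\|X\|_1^2 .
\end{equation}
By (\ref{chi}) applied to $\Upsilon$, we have $\chi(\Psi^n,\sigma)\leq\chi_0^n$. So Lemma
\ref{bern}B and (\ref{rec}) imply
$$
\|X\|_1\leq\|\Psi^n(X)\|_1+n\|X-\Psi(X)\|_1
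\leq\psi(\chi_0^n)\sqrt{D(\rho)}+2n\sqrt\Delta .
$$
Choose $n$ so that $4K\psi(\chi_0^n)^2\leq\eps$. Then (\ref{coerc}) yields
$\eps D(\rho)\leq2(1+8Kn^2)\Delta$, as required.

A) By Theorem \ref{T2} and (\ref{chi}), (i) implies (ii) and (iii). By Theorem \ref{T2} and
claim B, (iii) implies (i). It remains to show that the second condition in (ii) fails if
$\kappa<1$ and $\eta=1$.

In this case (\ref{coerc}) holds with some $\eps,K>0$, and there are states $\rho_n$ with
$\Delta_\Phi(\rho_n,\sigma)/D(\rho_n)\to0$. By Lemma \ref{bern}C we may assume that
$(\rho_n-\sigma)/\sqrt{D(\rho_n)}$ converges to a traceless Hermitian operator $Y$. Then
$Y\neq0$ by (\ref{coerc}), and $\Psi(Y)=Y$ by (\ref{rec}).

Let $P\neq0,I$ be the projector onto the support of $Y_+$. The decomposition
$Y=\Psi(Y_+)-\Psi(Y_-)$ has the least possible total trace, so $\Psi(Y_+)=Y_+$. Hence
$\Tr Y_+\Psi^*(P)=\Tr Y_+$, which implies $\Psi^*(P)\geq P$. Since $\sigma$ is faithful and
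invariant, $\Psi^*(P)=P$.

The map $\Psi^*$ is a contraction for the inner product
$\Tr\sigma^{1/2}x^*\sigma^{1/2}y$ \cite{OP}, and a Hilbert space contraction has the same
fixed vectors as its adjoint. Therefore $\Psi$ fixes the state
\begin{equation}\label{rhoP}
\rho_P=\sigma^{1/2}P\sigma^{1/2}/\Tr\sigma P .
\end{equation}
This state differs from $\sigma$ and is dominated by a multiple of $\sigma$, so
$0<D(\rho_P)<\infty$. Monotonicity under $\Upsilon$ gives
$\Delta_\Phi(\rho_P,\sigma)=0$. $\Box$

\section{Applications}

\subsection{The exact rate of entropy contraction under iteration}

Let $\Phi(\sigma)=\sigma$. By submultiplicativity, the limit
$\eta_\infty=\lim_n\eta(\Phi^n,\sigma)^{1/n}$ exists, as do the similarly defined limits
$\kappa_\infty$ and $\chi_\infty$. In finite dimensions $\eta_\infty$ is controlled by
$\chi^2$-type coefficients \cite{GR,TTG}. In infinite dimensions the only additional
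contribution comes from the jumps.

\begin{proposition}\label{rate}
If $\sigma$ is a faithful invariant state of a channel $\Phi$, then
$$
\eta_\infty=\max\{\kappa_\infty,\chi_\infty\}.
$$
\end{proposition}

\emph{Proof.} The inequality ``$\geq$'' follows from Theorem \ref{T2} and (\ref{chi}). To
prove the converse, let $\max\{\kappa_\infty,\chi_\infty\}<\lambda<1$. Choose $N$ so that
both coefficients $\kappa$ and $\chi$ of $\Lambda=\Phi^N$ are less than $k=\lambda^N$. Let
$d_i=D(\Lambda^i(\rho))$, where $0<d_0<\infty$. By Theorem \ref{T2},
\begin{equation}\label{recur}
d_{i+1}\leq kd_i+K\|\Lambda^i(\rho-\sigma)\|_1^2 .
\end{equation}
Take $k_1\in(k,1)$ and fix $n$ such that $(k+25Kn)k^{n-1}\leq k_1^n$.

Suppose that $d_0\leq k^n$. For $i\leq n$, Lemma \ref{bern}A with $t=\sqrt{d_0/k^i}\leq1$
gives $\|\Lambda^i(\rho-\sigma)\|_1\leq5\sqrt{k^id_0}$. So $d_n\leq k_1^nd_0$ by
(\ref{recur}). For arbitrary $d_0$, (\ref{recur}) gives $d_n\leq k^nd_0+4K/(1-k)$. So
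$d_n\leq k_1^nd_0$ also when $d_0$ exceeds some constant $M$.

By Theorem \ref{T3}, $\eta(\Lambda,\sigma)<1$. Hence the number of terms of the sequence
$d_0,d_n,d_{2n},\dots$ lying in $(k^n,M]$ is bounded independently of $\rho$. Thus
$d_{in}\leq M'k_1^{in}d_0$, where $M'$ does not depend on $i$ or $\rho$. This shows that
$\eta_\infty^N\leq k_1$. Letting $k_1\to k$, we get $\eta_\infty\leq\lambda$. $\Box$

\begin{example}\label{ex}\rm
Let $\Phi(\rho)=p\rho+(1-p)(\Tr\rho)\sigma$ with $0<p<1$, in dimension at least two. Then
$\chi(\Phi^n,\sigma)=p^{2n}$. In finite dimensions $\kappa=0$, so $\eta_\infty=p^2$. In
infinite dimensions convexity, (\ref{donald}) and Theorem \ref{T2} give
$\kappa(\Phi^n,\sigma)=p^n$, so $\eta_\infty=p$. Thus both terms in Proposition \ref{rate}
are needed. In the second case no power of $\Phi$ is hyperbounded, because the identity map
is not.
\end{example}

\subsection{Channels mapping a Gibbs state to a Gibbs state}

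Let $H_A$ and $H_B$ be positive self-adjoint operators, and assume that
\begin{equation}\label{gibbs}
\Tr e^{-tH_A}+\Tr e^{-tH_B}<\infty\quad\forall t>0,\qquad
\sigma=\frac{e^{-\beta H_A}}{\Tr e^{-\beta H_A}},\qquad
\Phi(\sigma)=\frac{e^{-\beta'H_B}}{\Tr e^{-\beta'H_B}}
\end{equation}
for some $\beta,\beta'>0$. Such channels are energy-limited \cite[Section 4.2]{Sh}. Define
the \emph{energy amplification factor} $g(\Phi)$ as the infimum of all $g\geq0$ such that
$\Tr H_B\Phi(\rho)-g\Tr H_A\rho$ is bounded above on the states of finite energy.

\begin{proposition}\label{energy}
Under conditions {\rm(\ref{gibbs})} we have $\kappa(\Phi,\sigma)=(\beta'/\beta)\,g(\Phi)$.
Consequently, $\eta(\Phi,\sigma)<1$ if and only if $g(\Phi)<\beta/\beta'$ and
$\Delta_\Phi(\rho,\sigma)>0$ for every state $\rho\neq\sigma$ of finite energy.
\end{proposition}

\emph{Proof.} For $0<t<\beta$, the Gibbs variational principle and the nonnegativity of the
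entropy give
$$
(\beta-t)\Tr H_A\rho-\ln\Tr e^{-tH_A}\leq D(\rho)-\ln\Tr e^{-\beta H_A}
\leq\beta\Tr H_A\rho,
$$
where the value $+\infty$ is allowed. Similar bounds hold for $D'(\rho)$. Letting $t\to0$,
we see that $\kappa_1=(\beta'/\beta)g(\Phi)$. It remains to apply Theorems \ref{T2} and
\ref{T3}. $\Box$\medskip

For example, for the following class of channels, which need not be Gaussian, strong data
processing can be decided from the photon statistics alone.

\begin{corollary}
Let $\Phi$ be a channel of a one-mode oscillator with number operator $\hat N$. Assume that
$\Phi$ commutes with the rotations $\rho\mapsto e^{it\hat N}\rho e^{-it\hat N}$ and maps a
faithful thermal state $\sigma$ to a faithful thermal state. If
$D(\Phi(\rho)\|\Phi(\sigma))\leq\eta_0D(\rho\|\sigma)$ with $\eta_0<1$ for all states
diagonal in the Fock basis, then $\eta(\Phi,\sigma)<1$.
\end{corollary}

\emph{Proof.} Let $\Lambda$ be the dephasing in the Fock basis, so that
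$\eta(\Phi\Lambda,\sigma)\leq\eta_0$. By covariance, $g(\Phi\Lambda)=g(\Phi)$. So
Proposition \ref{energy} gives $\kappa(\Phi,\sigma)=\kappa(\Phi\Lambda,\sigma)<1$.

Suppose that $\eta(\Phi,\sigma)=1$. The proof of Theorem \ref{T3}A provides a projector
$P\neq0,I$ fixed by $\Psi^*$. Since $\Psi$ has a faithful invariant state, the fixed points
of $\Psi^*$ form a von Neumann algebra. This algebra is rotation invariant, because the
rotated Petz maps are covariant. If $P$ is not diagonal, it has a nonzero Fourier component
$x$ which lowers the photon number. Then $x^*x$ is a nonzero diagonal fixed point that
annihilates the vacuum, and we replace $P$ by its support projector. So we may assume that
$P$ is diagonal. The state (\ref{rhoP}) is then diagonal and has zero disturbance, contrary
to the hypothesis. $\Box$

\section{Concluding remarks and open questions}

The optimal constant in the jump inequality (\ref{jump}) governs the contraction of
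$D(\cdot\|\sigma)$ at all scales, up to finitely many directions. The following questions
are left open.
\begin{itemize}
\item How does the best constant $K(\eps,C)$ in Theorem \ref{T1} grow? Our proof is
effective, but its nested choices of parameters give a very poor bound.
\item Does Theorem \ref{T1} hold for positive trace preserving maps? Complete positivity
enters the proof through (q3) and Lemma \ref{lev}C.
\item Is there an analog for the entropy production of a quantum dynamical semigroup?
Theorem \ref{T1} applies at each fixed time, but its constants do not allow differentiation
at time zero.
\item Do (\ref{ess}) and (\ref{crit}) hold for general von Neumann algebras? Lemma
\ref{bern}C relies on the fact that $\sigma$ is a trace class operator.
\end{itemize}

\end{document}
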